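# Nash equilibrium seeking under inverse Lipschitz continuity: A superpolynomial lower bound for deterministic algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unconstrained convex games whose game mapping is Lipschitz and inverse Lipschitz, with condition number $\kappa$, but not necessarily monotone. Such games have a unique Nash equilibrium. We prove that every deterministic algorithm based on derivatives of any order, best responses or proximal best responses needs, in the worst case, $2^{\Omega(\min\{n,\kappa\}^{c})}$ queries to halve its initial error. Here $n$ is the number of decision variables, divided equally between two groups of agents, and $c>0$ is a small absolute constant. The bound applies under both full and partial decision information. Its proof rests on a dimension reduction theorem: $T$ adaptively chosen points of a Euclidean space can be embedded online with dimension and distortion polylogarithmic in $T$.

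## I. Introduction

In Nash equilibrium (NE) seeking under partial decision information, each agent responds to an estimate of its competitors' strategies, which it refines by communicating with its neighbors. Convergence guarantees for these schemes almost always rest on monotonicity of the game mapping. Strong monotonicity gives linear rates for gradient and proximal methods [2], [3]. Strict or mere monotonicity gives weaker guarantees [4], [5]; see also [6] for recent best-response methods under full information.

Gadjov and Pavel [7] brought in a different property, *inverse Lipschitz continuity*. They proved convergence of continuous-time dynamics for Lipschitz game mappings that are $R$-inverse Lipschitz and $\nu$-hypomonotone, with $R\nu<1$. Bianchi and Grammatico [1] placed this condition in their taxonomy of assumptions, and proposed inverse Lipschitz properties as a route to linear rates without strong monotonicity. The inequality $R\nu<1$ still keeps the game close to monotone, as does the analogous restriction for cohypomonotone problems [8]. This raises the question we address: *can a well-conditioned game be solved efficiently with no monotonicity at all?* Three facts suggest that it can.

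The first is that a Lipschitz and inverse Lipschitz game mapping is a homeomorphism. The NE is unique, and the residual has no spurious local minima. The residual also determines the distance to the NE, up to the condition number $\kappa$.

The second is that the answer is positive for affine game mappings, and for those whose Jacobian has a moderate Lipschitz constant.

The third is that the known lower bounds do not apply. The exponential bounds for Brouwer fixed points and Nash equilibria [9], [10] hide the solution at the end of a very long path, using mappings that are far from injective. In a well-conditioned game, the preimage of a segment is a short path to the NE. Bounds built on linear problems [11], [12] do respect conditioning, but they cannot exceed $n+1$ evaluations in dimension $n$.

We show that, for deterministic algorithms, the answer is nevertheless negative. Our contributions are the following:

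- We prove that halving the initial error can require $2^{\Omega(\min\{n,\kappa\}^c)}$ queries, where a query reveals all derivatives and all proximal best responses of an agent at a point. The hard games have two groups of agents of equal total dimension. Their costs are smooth, and quadratic and strongly convex in each agent's own strategy. We know of no earlier superpolynomial bound for bi-Lipschitz equations (§V-A).
- We prove that $T$ Euclidean points can be embedded one at a time, with dimension and distortion $(\log T)^{O(1)}$, even if each point is chosen after seeing the earlier images. The bounds do not depend on the ambient dimension or on the spread of the distances (§V-B).

Randomized algorithms and bounded $\kappa$ remain open. All proofs are given in the Appendix.

## II. Preliminaries

*1) Notation.* Norms are Euclidean unless marked otherwise. Once a pair of points $x,x'$ is fixed, we write $\Delta x:=x-x'$ and $\Delta\phi:=\phi(x)-\phi(x')$ for any map $\phi$. For a finite set $S$, we let $d_S$ be the distance to $S$, and
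$$D(S):=\{0\}\cup\{(s-s')/\|s-s'\| \mid s,s'\in S,\ s\ne s'\}.$$
The set $D(S)$ is symmetric and has at most $|S|^2$ elements.

*2) Euclidean spaces.* We use four standard facts.

- **(E1)** [13] A Lipschitz map from a subset of $\mathbb R^q$ to $\mathbb R^{q'}$ extends to $\mathbb R^q$ with the same constant.
- **(E2)** [14, Lem. 2.2] If $u$ is uniform on the unit sphere of $\mathbb R^q$ and $\|v\|\le1$, then $\Pr(|\langle u,v\rangle|>t)\le 2e^{-qt^2/2}$.
- **(E3)** [15], [16, Th. 2.1] Given at most $J$ points, $\zeta\in(0,1)$ and an integer $k\ge24\zeta^{-2}\ln J$, some linear map into $\mathbb R^k$ preserves their squared distances up to factors $1\pm\zeta$.
- **(E4)** [16, Lem. 2.2] If $U$ is a uniformly random $k$-dimensional subspace of $\mathbb R^q$ and $v\neq0$, then $\Pr(\|\mathrm{proj}_Uv\|^2\le\frac{k}{2q}\|v\|^2)\le e^{-k/11}$.

*3) Operator-theoretic background.* A map $F:\mathbb R^q\to\mathbb R^q$ is $\mu$-strongly monotone if $\langle\Delta F,\Delta x\rangle\ge\mu\|\Delta x\|^2$ for all pairs. It is $\nu$-hypomonotone if $\langle\Delta F,\Delta x\rangle\ge-\nu\|\Delta x\|^2$, and $R$-inverse Lipschitz if $\|\Delta x\|\le R\|\Delta F\|$. A continuous $\mu$-strongly monotone map, with $\mu>0$, is a bijection with $\frac1\mu$-Lipschitz inverse [17, Ch. 22].

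## III. Mathematical setup

### A. The game

Each agent $i\in\mathcal I:=\{1,\dots,N\}$ selects $x_i\in\mathbb R^{n_i}$ to minimize a cost $f_i(x_i,x_{-i})$, where $x_{-i}$ collects the other strategies. We write $x:=\mathrm{col}((x_i)_{i\in\mathcal I})\in\mathbb R^n$.

**Assumption 1 (Convexity).** Each $f_i$ is continuous, and is convex and differentiable in $x_i$.

The Nash equilibria are then the zeros of the *game mapping*
$$F(x):=\mathrm{col}\big((\nabla_{x_i}f_i(x))_{i\in\mathcal I}\big).$$
For the lower bound we also fix how the variables are shared.

**Assumption 2 (Two groups).** The agents can be divided into two groups, each controlling $p:=n/2$ variables.

This covers two agents of equal dimension, and any even number of scalar agents.

### B. The algorithms

**Definition 1.** A *query* is a pair $(i,z)\in\mathcal I\times\mathbb R^n$. Its answer is the germ of $f_i$ along the slice $\{x\mid x_{-i}=z_{-i}\}$. That is, two costs give the same answer if they agree on $\mathbb R^{n_i}\times\mathcal U$ for some neighborhood $\mathcal U$ of $z_{-i}$. A *deterministic algorithm* selects each query as an arbitrary function of the previous answers.

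One query determines all derivatives of $f_i$ at $z$, as well as the whole function $f_i(\cdot,z_{-i})$. Hence it determines the best responses to $z_{-i}$, and the proximal best responses for every center and stepsize. Evaluating $F$ takes $N$ queries. We count any point returned by the algorithm as a query point, and we take the origin as the initial guess.

### C. The partial decision information scenario

Under partial decision information, agent $i$ queries its cost at its own estimate of $x$, and can use only the data that have reached it through the network. A central unit can simulate such a scheme with the same queries. A lower bound for Definition 1 therefore holds for every communication graph. It covers the gradient and proximal iterations in [1]–[5], with any deterministic choice of stepsizes, memory or linesearch.

The model does not cover an agent that inspects its cost globally in $x_{-i}$, for instance by symbolic manipulation.

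## IV. Inverse Lipschitz continuity in the taxonomy of assumptions

We keep the label C7 from [1], and append one condition to the ten listed there.

**C7.** $F$ is $\ell$-Lipschitz, $R$-inverse Lipschitz and $\nu$-hypomonotone, with $R\nu<1$.

**C11.** $F$ is $\ell$-Lipschitz and $R$-inverse Lipschitz.

The *condition number* is $\kappa:=\ell R\geq 1$. An $\ell$-Lipschitz map is always $\ell$-hypomonotone, so C11 is exactly C7 without the inequality $R\nu<1$. For comparison, we collect what standard arguments give.

**Proposition 1.** Let Assumption 1 and C11 hold. Then there is a unique NE $x^\star$. Given $x$ and $r\ge\|x-x^\star\|$, a deterministic algorithm finds a point within $r/2$ of $x^\star$ using at most:

1. $(1+4\kappa)^n$ evaluations of $F$;
2. $n+1$ evaluations, if $F$ is affine;
3. a number of evaluations polynomial in $\kappa$ and $1/(1-R\nu)$, if C7 holds;
4. $\lceil2(1+\kappa HRr)\ln(2\kappa)\rceil$ evaluations of $F$ and its Jacobian, if the Jacobian is $H$-Lipschitz.

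By the first item, C11 alone already permits linear convergence. The issue is whether the cost of one halving can be polynomial in $n$ and $\kappa$.

Convexity of the costs is of no help here, because every bi-Lipschitz equation can be written as a game.

**Example 1.** Under Assumption 2, write $x=(x_{\mathrm a},x_{\mathrm b})\in\mathbb R^p\times\mathbb R^p$. Let $G:\mathbb R^p\to\mathbb R^p$ be $\gamma$-Lipschitz and $\gamma$-inverse Lipschitz, and set
$$F(x):=\begin{bmatrix}x_{\mathrm a}-x_{\mathrm b}\\ x_{\mathrm b}-x_{\mathrm a}+G(x_{\mathrm a})\end{bmatrix},\qquad f_i(x):=\tfrac12\|F_i(x)\|^2, \tag{1}$$
where $F_i$ is the block of agent $i$. Each $F_i$ equals $x_i$ plus a function of $x_{-i}$. Thus $f_i(\cdot,x_{-i})$ has identity Hessian, and $F$ is the game mapping.

The map $F$ is obtained by applying $x\mapsto(x_{\mathrm a}-x_{\mathrm b},x_{\mathrm a})$, then $\mathrm{Id}\times G$, then $(v,w)\mapsto(v,w-v)$. The two linear maps and their inverses have norm at most $2$. Hence C11 holds with $\ell=R=4\gamma$. The NE is $(u,u)$, where $G(u)=0$.

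## V. The lower bound

### A. Main result

**Theorem 1.** There are absolute constants $c,\kappa_0>0$ with the following property. Let Assumption 2 hold, and let $\bar\kappa:=\min\{n,\kappa\}\ge\kappa_0$. For every deterministic algorithm there is a game of the form (1), with $C^\infty$ costs, such that:

1. C11 holds with $\ell=R=\sqrt\kappa$, and moreover $\|x^\star\|=\sqrt2$ and $\|F(0)\|=1$;
2. each of the first $2^{\lfloor\bar\kappa^{\,c}\rfloor}$ query points $z$ satisfies
$$\|z-x^\star\|>\tfrac12\|x^\star\|,\qquad \|F(z)\|>\tfrac12\|F(0)\|.$$

In particular, no deterministic algorithm can guarantee $\|x^k-x^\star\|\le C\rho^k\|x^0-x^\star\|$ under C11 if $\ln C$, $1/(1-\rho)$ and the number of queries per iteration are all polynomial in $n$ and $\kappa$. For $\kappa=n$, Theorem 1 and Proposition 1 place the cost of one halving at $\exp(n^{\Theta(1)})$.

**Remark 1.** The bound is superpolynomial in $n$ already for $\kappa=(\ln n)^{2/c}$. So the requirement $R\nu<1$ in C7 cannot be relaxed to $R\nu\le(\ln n)^{2/c}$ while keeping polynomial deterministic complexity. The smoothness of the hard games is consistent with Proposition 1, because the Lipschitz constant of their Jacobian is not controlled.

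### B. Online dimension reduction

To prove Theorem 1, we answer all queries as if $G$ took its values in a fixed affine subspace that misses the origin. No bi-Lipschitz map of $\mathbb R^p$ does this everywhere. The next result shows that the answers can nonetheless remain bi-Lipschitz for a very long time.

**Theorem 2.** There is an absolute constant $a\ge1$ with the following property. For all integers $L\ge2$ and $p\ge1$, there are a dimension $m\le L^a$ and a rule that assigns to any points $x^1,\dots,x^{2^L}\in\mathbb R^p$ images $y^1,\dots,y^{2^L}\in\mathbb R^m$, such that $y^j$ depends only on $x^1,\dots,x^j$ and
$$\tfrac12\|x^i-x^j\|\le\|y^i-y^j\|\le L^a\|x^i-x^j\|,\qquad 0\le i,j\le 2^L, \tag{2}$$
where $x^0:=0$ and $y^0:=0$.

Since (2) holds for every sequence, each point may depend on the earlier images.

**Remark 2.** A random linear map [15] does not have this property: after $p$ points, its kernel is known. See [18] for attacks that need much less information. Terminal embeddings [19] handle arbitrary new points, but preserve only their distances to a set fixed in advance. The outer extension theorem in [20] loses a constant factor at each use. Online embeddings of general metrics are studied in [21], [22]; against an adaptive adversary their distortion can be exponential in the number of points [22].

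The rule doubles the number of points recursively, in the spirit of the logarithmic method [23]. Suppose that the first half of the points spanned a small subspace. We could keep the old map on that subspace and start afresh on its orthogonal complement. The new Lipschitz constant would be the maximum of the two old ones, rather than their sum. In reality the first half may span ever larger spaces, both in the domain and in the target. We therefore use a nonlinear substitute for the orthogonal projection.

**Lemma 1.** Let $S\subset\mathbb R^q$ be nonempty with $|S|\le J$, where $J\ge3$, and let $\varepsilon\in(0,1)$. Set
$$K(J,\varepsilon):=3\cdot10^5\,\varepsilon^{-3}\ln^2J .$$
There is a map $P:\mathbb R^q\to\mathbb R^q$ that fixes every point of $S$ and satisfies, for all pairs and with $Q:=\mathrm{Id}-P$,
$$\langle\Delta P,\Delta Q\rangle\ge-\tfrac\varepsilon2\|\Delta x\|^2, \tag{3}$$
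$$\Delta P\in K(J,\varepsilon)\,\|\Delta x\|\ \mathrm{conv}\,D(S). \tag{4}$$

Inequality (3) says that $P$ is almost firmly nonexpansive. It is equivalent to
$$\|\Delta P\|^2+\|\Delta Q\|^2\le(1+\varepsilon)\|\Delta x\|^2. \tag{5}$$
Inclusion (4) plays the role of low rank. A direction nearly orthogonal to the finite set $D(S)$ is nearly orthogonal to all increments of $P$.

> **Algorithm 1: Rule of height $h+1$ (outline)**
>
> 1. Answer the first $2^h$ points with the rule of height $h$. Let $S_1$ consist of these points and the origin. The rule also supplies a Lipschitz map $E_1$ that interpolates its answers.
> 2. Apply Lemma 1 to $S_1$, obtaining $P$ and $Q$. Apply it to a finite superset of $E_1(S_1)$, obtaining $\tilde P$. Build a correction $b$ that vanishes on $S_1$ and takes values in new coordinates.
> 3. For each of the next $2^h$ points $x$, submit $Q(x)$ to a new copy of the rule of height $h$. If that copy returns $y$, answer
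> $$y+\tilde P\big(E_1(P(x))-y\big)+b(x).$$

Both copies write into the same coordinates, so the dimension grows only additively with the height. The correction $b$ separates the pairs that neither copy can separate.

We close the section with two comments on scope. First, the exponent $c$ given by our proof is very small, and we have not optimized it. Second, the hard game is selected after the queries are known. The proof also defeats algorithms with $L/2$ random bits and $2^{L/2}$ queries, where $L=\lfloor\bar\kappa^{\,c}\rfloor$, because all seeds can be run in sequence. It says nothing about unrestricted randomization, which is known to help in related nonsmooth problems [24].

## VI. Conclusion and outlook

Lipschitz and inverse Lipschitz continuity make a Nash equilibrium problem well posed. They do not make it tractable for deterministic gradient or proximal algorithms, even under full information. Efficient methods of this kind need a further property, such as the hypomonotonicity bound in C7 or a quantitative bound on the variation of the Jacobian.

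It remains open whether a superpolynomial bound holds for constant $\kappa$, and in particular for $R\nu$ slightly above $1$. It is also open whether a randomized algorithm can solve all games satisfying C11 with polynomially many queries.

## Appendix

### 1) Proof of Proposition 1

The map $F$ is continuous and injective, so its range is open by invariance of domain. The range is closed because $F$ is inverse Lipschitz. Hence $F$ is a bijection.

For item 1, take an $\frac r{2\kappa}$-net of the ball of radius $r$ around $x$, with at most $(1+4\kappa)^n$ points. The best net point has residual at most $\frac{\ell r}{2\kappa}$, so it lies within $r/2$ of $x^\star$.

For item 2, $n+1$ evaluations identify $F$.

For item 3, we use a relaxed proximal step; resolvents of this class are studied in [7, Prop. 7]. Let $\omega:=1-R\nu$. The map $\mathrm{Id}+RF$ is $\omega$-strongly monotone and $(1+\kappa)$-Lipschitz. Let $z$ solve $z+RF(z)=x$, and put $u:=x-z$. By C7,
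$$\|z-x^\star\|\le\|u\|,\qquad \langle u,x-x^\star\rangle\ge\|u\|^2-R\nu\|z-x^\star\|^2\ge\omega\|u\|^2.$$
Hence $\frac12\|x-x^\star\|\le\|u\|\le\frac1\omega\|x-x^\star\|$, and
$$\|x-\omega u-x^\star\|\le(1-\omega^2/8)\|x-x^\star\|.$$
Forward steps started at $x$ approximate $z$ within $\omega^2\|u\|/16$, using a number of evaluations polynomial in $\kappa$ and $1/\omega$. The resulting inexact step contracts by $1-\omega^2/16$, and we repeat it.

For item 4, take damped Newton steps of size $t:=1/(1+\kappa HRr)$. One step turns a residual $\varrho\le\ell r$ into at most
$$(1-t)\varrho+\tfrac12HR^2t^2\varrho^2\le(1-t/2)\varrho.$$
It suffices to reduce the residual from $\ell r$ to $r/(2R)$, that is, by a factor $2\kappa$. ∎

### 2) Proof of Lemma 1

We first build an almost monotone interpolant by Gaussian weighting. We then reparametrize its graph, as in Minty's correspondence between monotone and firmly nonexpansive maps [17, Ch. 23]. Set
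$$\eta:=\varepsilon/10,\qquad \Lambda:=3\ln J,\qquad \beta:=2\Lambda^2/\eta^2\ge\Lambda.$$

*The interpolant.* For $x\notin S$, let $d:=d_S(x)$ and $\xi_s:=\|x-s\|^2/d^2-1\ge0$. Give each $s\in S$ a probability proportional to $e^{-\beta\xi_s}$, and let $A(x):=\mathbb E[s]$. For $x\in S$, let $A(x):=x$.

Since $\min_s\xi_s=0$, the normalizing constant is at least $1$. We split $S$ according to whether $\beta\xi_s\le2\ln J$. As $t^2e^{-t}$ decreases for $t\ge2$,
$$\mathbb E[(\beta\xi_s)^2]\le(2\ln J)^2(1+J\cdot J^{-2})\le\Lambda^2.$$
Consequently,
$$\mathbb E[\xi_s^2]\le(\Lambda/\beta)^2\le1,\qquad \mathbb E\|s-x\|^2\le2d^2. \tag{6}$$
In particular $\|A(x)-x\|\le\sqrt2\,d$. Thus $A$ is continuous everywhere, and it is locally Lipschitz outside $S$.

Let $x$ move along a line with unit velocity $v$. At almost every time, $|\dot d|\le1$ and
$$\dot\xi_s=\frac{2\langle x-s,v\rangle}{d^2}-\frac{2(\xi_s+1)\dot d}{d}.$$
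Terms independent of $s$ do not affect covariances. Therefore
$$\dot A=-\beta\,\mathrm{Cov}(s,\dot\xi_s)=\frac{2\beta}{d}\,\mathrm{Cov}(s,g_s),\qquad g_s:=\frac{\langle s,v\rangle}{d}+\dot d\,\xi_s.$$
Let $\alpha_1$ and $\alpha_2$ be the standard deviations of $\langle s,v\rangle/d$ and $\xi_s$. By (6), $\alpha_1\le\sqrt2$ and $\alpha_2\le\Lambda/\beta\le1$. By Cauchy–Schwarz,
$$\langle\dot A,v\rangle\ge2\beta(\alpha_1^2-\alpha_1\alpha_2)\ge-\tfrac12\beta\alpha_2^2\ge-\eta^2/4.$$

Next, with $s'$ an independent copy of $s$,
$$\mathrm{Cov}(s,g_s)=\tfrac12\mathbb E[(s-s')(g_s-g_{s'})].$$
This is a linear combination of elements of $D(S)$. The absolute values of its coefficients sum to
$$\tfrac12\mathbb E\big[\|s-s'\|\,|g_s-g_{s'}|\big]\le\big(\mathbb E\|s-\mathbb Es\|^2\cdot\mathrm{Var}\,g_s\big)^{1/2}\le\sqrt2\,d\,(\sqrt2+1).$$
Hence $\dot A\in7\beta\,\mathrm{conv}\,D(S)$. A segment meets $S$ in finitely many points, so integration gives, for all pairs,
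$$\langle\Delta A,\Delta x\rangle\ge-\tfrac{\eta^2}4\|\Delta x\|^2,\qquad \Delta A\in7\beta\|\Delta x\|\,\mathrm{conv}\,D(S). \tag{7}$$

*The reparametrization.* By (7), the continuous map $\eta\,\mathrm{Id}+(1-\eta)A$ is $\frac\eta2$-strongly monotone. Its inverse $Z$ is $\frac2\eta$-Lipschitz and fixes $S$ pointwise. Define $P:=A\circ Z$. Then $P$ fixes $S$ pointwise. Moreover, (4) holds because $14\beta/\eta=28\Lambda^2/\eta^3\le K(J,\varepsilon)$.

From $\mathrm{Id}=\eta Z+(1-\eta)P$ we get $Q=\eta(Z-P)$. By (7),
$$\langle\Delta P,\Delta Q\rangle\ge-\tfrac{\eta^3}4\|\Delta Z\|^2-\eta\|\Delta P\|^2\ge-\eta\big(\|\Delta x\|^2+\|\Delta P\|^2\big).$$
This implies $(1-\eta)\|\Delta P\|^2\le\|\Delta P\|\|\Delta x\|+\eta\|\Delta x\|^2$. Since $\eta\le0.1$, we obtain $\|\Delta P\|\le2\|\Delta x\|$. Substituting back gives $\langle\Delta P,\Delta Q\rangle\ge-5\eta\|\Delta x\|^2$, which is (3). ∎

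### 3) Proof of Theorem 2

We first construct the correction term. It uses a separate family of coordinates at each scale, reused periodically, as in Assouad's embedding [25].

**Lemma 2.** Let $S,J,\varepsilon,P$ be as in Lemma 1, and let $K:=K(J,\varepsilon)$. Set
$$k_0:=\lceil192K^4\varepsilon^{-4}\ln J\rceil,\qquad k:=8k_0+1,\qquad B:=64k/\varepsilon^2.$$
There is a $B$-Lipschitz map $\hat b:\mathbb R^q\to\mathbb R^k$, vanishing on $S$, such that $\|\Delta\hat b\|_\infty\ge r:=\|\Delta x\|$ whenever
$$\|\Delta P\|>\varepsilon r\quad\text{and}\quad\max\{d_S(x),d_S(x')\}>\varepsilon r. \tag{8}$$

*Proof.* Apply (E3) to $D(S)$ with $\zeta:=\varepsilon^2/(2K^2)$, obtaining a linear map $\Pi$ into $\mathbb R^{k_0}$. Since $D(S)$ is symmetric, polarization shows that $\Pi$ changes inner products on $D(S)$ by at most $\zeta$. Let $\pi:=\Pi\circ P$. By (4),
$$\big|\|\Delta\pi\|^2-\|\Delta P\|^2\big|\le\varepsilon^2r^2/2.$$
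So $\pi$ is $2$-Lipschitz. Under (8), some coordinate satisfies $|\Delta\pi_i|\ge\varepsilon r/\sqrt{2k_0}$.

For $j\in\mathbb Z$, define the tent function
$$\tau_j(t):=\max\{0,\min\{t-2^{j-2},\,2^{j+2}-t\}\}\le2^{j+1}.$$
For $i\le k_0$ and $j_0\in\{0,1,2,3\}$, define the complex-valued function
$$\psi_{i,j_0}(x):=\sum_{j\equiv j_0\ (\mathrm{mod}\ 4)}\tau_j(d_S(x))\,\exp\!\big(\sqrt{-1}\,\varepsilon\,\pi_i(x)/2^{j+2}\big).$$
Each summand is $2$-Lipschitz, and the tents in one sum are positive on disjoint intervals. If $d_S(x)$ and $d_S(x')$ lie in two different intervals, the two amplitudes add up to at most $|\Delta d_S|$. Thus $\psi_{i,j_0}$ is $2$-Lipschitz.

Let $\hat b$ list $d_S$ and the real and imaginary parts of all $\psi_{i,j_0}$, each multiplied by $32\sqrt{k_0}/\varepsilon^2$. This map is $B$-Lipschitz and vanishes on $S$.

Assume (8), and order the pair so that $d:=d_S(x)\ge d':=d_S(x')$. Then $d>\varepsilon r$. If $d'\le d/2$, then $|\Delta d_S|\ge\varepsilon r/2$, which suffices.

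Otherwise, choose $j$ with $2^j\le d<2^{j+1}$, and let $j_0$ be its residue modulo $4$. Then $\tau_j(d)\ge2^{j-1}$ and $\tau_j(d')>0$. For the coordinate $i$ found above, the phase difference $\vartheta:=\varepsilon\Delta\pi_i/2^{j+2}$ satisfies $|\vartheta|\le2\varepsilon r/2^{j+2}<1$. Hence
$$|\Delta\psi_{i,j_0}|\ge\tau_j(d)|\sin\vartheta|\ge2^{j-2}|\vartheta|=\frac{\varepsilon|\Delta\pi_i|}{16}\ge\frac{\varepsilon^2r}{16\sqrt{2k_0}}.$$
The real or the imaginary part therefore changes by at least $\varepsilon^2r/(32\sqrt{k_0})$. ∎

*Constants.* Let $\varepsilon:=1/(40L)$ and $J:=2^{L+1}$, and take $k$ and $B$ from Lemma 2. Define, in this order,
$$\sigma:=2(2+LB),\quad \tilde\varepsilon:=\Big(\frac{\varepsilon}{3\sigma}\Big)^2,\quad \tilde J:=2kJ^3,\quad \tilde K:=K(\tilde J,\tilde\varepsilon),\quad \delta:=\frac{\varepsilon}{2\sigma\tilde K}.$$
Let $m_0\ge k$ be the least integer with $2kL\tilde J^2e^{-m_0\delta^2/2}<1$. Inspecting them in order shows that $k$, $B$, $\sigma$, $1/\tilde\varepsilon$, $\ln\tilde J$, $\tilde K$, $1/\delta$ and $m_0$ are bounded by polynomials in $L$.

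The target space $V$ is the orthogonal sum of $L+1$ blocks $\mathbb R^{m_0}$, numbered $0,\dots,L$. Let $V_h$ be the sum of blocks $0,\dots,h$. Applying (E2) and a union bound to a random orthonormal frame gives:

> $(\ast)$ For every set $\mathcal O$ of at most $L\tilde J^2$ vectors in the unit ball of $V$, each block contains $k$ orthonormal vectors $w$ with $|\langle w,o\rangle|\le\delta$ for all $o\in\mathcal O$.

Finally, define
$$\sigma_0:=2,\quad\sigma_{h+1}:=(1+2\varepsilon)\sigma_h+B,\quad \theta_h:=\tfrac18(1-2\varepsilon)^h,\quad\lambda_h:=1-6\varepsilon h.$$
For $0\le h\le L$ we have $\sigma_h\le\sigma$, $\theta_h\ge\frac1{16}$ and $\frac12\le\lambda_h\le1$.

The induction needs more than (2). The lower bound must also hold for pairs that are merely close to the data. In addition, it must be witnessed by finitely many directions, all nearly orthogonal to a prescribed set.

**Lemma 3.** Let $0\le h\le L$, and let $\mathcal O$ be a set of at most $(L-h)\tilde J^2$ vectors in the unit ball of $V$. There is an online rule that answers $2^h$ points $x^j\in\mathbb R^p$ with points $y^j\in V_h$, and has the following property. For every input sequence, with $S:=\{0,x^1,\dots,x^{2^h}\}$, there are a map $E:\mathbb R^p\to V_h$ and a nonempty set $\mathcal W$ of at most $k(2^{h+1}-1)$ unit vectors of $V_h$ such that:

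- **(a)** $E(0)=0$, and $E(x^j)=y^j$ for all $j$;
- **(b)** $E$ is $\sigma_h$-Lipschitz;
- **(c)** $|\langle w,o\rangle|\le\delta$ for all $w\in\mathcal W$ and $o\in\mathcal O$;
- **(d)** if $\max\{d_S(x),d_S(x')\}\le\theta_h\|\Delta x\|$, then $|\langle\Delta E,w\rangle|\ge\lambda_h\|\Delta x\|$ for some $w\in\mathcal W$.

*Proof.* We use induction on $h$.

*Height $0$.* Use $(\ast)$ to pick a vector $w$ in block $0$. Let $u$ be a unit vector whose span contains $x^1$. Set $E(x):=2\langle x,u\rangle w$, $y^1:=E(x^1)$ and $\mathcal W:=\{w\}$.

Only (d) needs checking. Let $r:=\|\Delta x\|$, and let $s,s'\in S$ be within $r/8$ of $x,x'$. Then $|\langle s-s',u\rangle|=\|s-s'\|\ge3r/4$, so $|\langle\Delta x,u\rangle|\ge r/2$.

*Construction at height $h+1$.* Answer the first $2^h$ points with the rule for $(h,\mathcal O)$. Fix the resulting $S_1$, $E_1$ and $\mathcal W_1$.

Take $P$, $Q$ and $\hat b$ from Lemmas 1 and 2, applied to $(S_1,J,\varepsilon)$. Use $(\ast)$ with $\mathcal O$ to pick orthonormal vectors $w_1,\dots,w_k$ in block $h+1$. Let $b:=\sum_i\hat b_iw_i$.

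In the target, define
$$Y:=\Big\{E_1(s)\pm\frac{\sigma\|s-s'\|}{\sqrt{\tilde\varepsilon}}\,w\ \Big|\ s,s'\in S_1,\ w\in\mathcal W_1\Big\}\subset V_h.$$
This set contains $E_1(S_1)$ and has at most $\tilde J$ elements. Take $\tilde P,\tilde Q:V_h\to V_h$ from Lemma 1, applied to $(Y,\tilde J,\tilde\varepsilon)$. For $y_1,y_2\in V_h$, set
$$M(y_1,y_2):=y_2+\tilde P(y_1-y_2)=y_1-\tilde Q(y_1-y_2). \tag{9}$$

Now start a new copy of the rule of height $h$, with the set $\mathcal O\cup D(Y)$. This set has at most $(L-h)\tilde J^2$ elements. For each remaining point $x$, submit $Q(x)$ to the new copy, receive $y$, and answer $M(E_1(P(x)),y)+b(x)$. This rule is online.

At the end, the second copy yields $S_2$, $E_2$ and $\mathcal W_2$. Since $Q$ vanishes on $S_1$, we have $S_2=Q(S)$. Define
$$\Phi_1:=E_1\circ P,\qquad\Phi_2:=E_2\circ Q,\qquad E:=M(\Phi_1,\Phi_2)+b,$$
and let $\mathcal W:=\mathcal W_1\cup\mathcal W_2\cup\{w_1,\dots,w_k\}$. The cardinality bound and (c) are immediate.

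*Property (a).* For $s\in S_1$ we have $\Phi_1(s)=E_1(s)\in Y$, $\Phi_2(s)=0$ and $b(s)=0$. Thus $E(s)=\tilde P(E_1(s))=E_1(s)$. For the remaining points, (a) holds by construction.

*Property (b).* Fix a pair and let $r:=\|\Delta x\|$. By (5),
$$\|\Delta\Phi_1\|^2+\|\Delta\Phi_2\|^2\le(1+\varepsilon)\sigma_h^2r^2. \tag{10}$$
By (3), the map $\tilde P-\tilde Q$ is $\sqrt{1+2\tilde\varepsilon}$-Lipschitz. Averaging the two expressions in (9) gives
$$M(y_1,y_2)=\tfrac12(y_1+y_2)+\tfrac12(\tilde P-\tilde Q)(y_1-y_2).$$
Using the parallelogram law, (10) and $\tilde\varepsilon\le\varepsilon$, we obtain
$$\begin{aligned}\|\Delta M(\Phi_1,\Phi_2)\|&\le\tfrac12\sqrt{1+2\tilde\varepsilon}\,\big(\|\Delta\Phi_1+\Delta\Phi_2\|+\|\Delta\Phi_1-\Delta\Phi_2\|\big)\\&\le\sqrt{1+2\tilde\varepsilon}\,\big(\|\Delta\Phi_1\|^2+\|\Delta\Phi_2\|^2\big)^{1/2}\le(1+2\varepsilon)\sigma_hr.\end{aligned}$$
Adding $\|\Delta b\|\le Br$ proves (b).

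*Property (d).* Let $x,x'$ be within $\theta_{h+1}r$ of $S$, where $r:=\|\Delta x\|>0$. We distinguish three cases. In the first two, the witness lies in $V_h$, so $b$ does not contribute.

**Case 1: $\|\Delta P\|\le\varepsilon r$.** Then $\|\Delta Q\|\ge(1-\varepsilon)r$. The distances from $Q(x)$ and $Q(x')$ to $S_2$ are at most
$$\sqrt{1+\varepsilon}\,\theta_{h+1}r\le\theta_h(1-\varepsilon)r.$$
By (d) for the second copy, some $w\in\mathcal W_2$ satisfies $|\langle\Delta\Phi_2,w\rangle|\ge(\lambda_h-\varepsilon)r$.

By (c) for that copy, $|\langle w,o\rangle|\le\delta$ for all $o\in D(Y)$. Hence, by (4) and (10),
$$\big|\big\langle\Delta\big(\tilde P\circ(\Phi_1-\Phi_2)\big),w\big\rangle\big|\le\delta\tilde K\|\Delta\Phi_1-\Delta\Phi_2\|\le2\delta\tilde K\sigma r=\varepsilon r.$$
The first expression in (9) gives $|\langle\Delta E,w\rangle|\ge(\lambda_h-2\varepsilon)r$.

**Case 2: there are $s,s'\in S_1$ within $\varepsilon r$ of $x,x'$, respectively.** By (5),
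$$\|P(x)-s\|\le2\varepsilon r,\qquad\|Q(x)\|\le2\varepsilon r,$$
and likewise for $x'$ and $s'$. Thus $\|\Delta P\|\ge(1-4\varepsilon)r$. Since $2\varepsilon\le\theta_h(1-4\varepsilon)$, property (d) for the first copy applies to $P(x)$ and $P(x')$. So some $w\in\mathcal W_1$ satisfies
$$|\langle\Delta\Phi_1,w\rangle|\ge(\lambda_h-4\varepsilon)r. \tag{11}$$

We show that merging hardly changes this component. Put
$$v:=\Phi_1(x)-\Phi_2(x),\qquad\alpha:=\sigma\|s-s'\|,\qquad t:=\alpha/\sqrt{\tilde\varepsilon}.$$
Here $(1-2\varepsilon)r\le\|s-s'\|\le(1+2\varepsilon)r$. Therefore
$$\|v-E_1(s)\|\le4\varepsilon\sigma r\le\alpha\le t.$$
Both points $z_\pm:=E_1(s)\pm tw$ belong to $Y$. Inequality (3) for the pair $(v,z_\pm)$ reads
$$\langle z_\pm-v,\tilde Q(v)\rangle\le\tfrac{\tilde\varepsilon}2\|v-z_\pm\|^2-\|\tilde Q(v)\|^2.$$
Since $\|v-z_\pm\|\le2t$, it follows that
$$\pm t\langle w,\tilde Q(v)\rangle\le2\tilde\varepsilon t^2+\alpha\|\tilde Q(v)\|-\|\tilde Q(v)\|^2\le\tfrac94\alpha^2.$$
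Hence
$$|\langle w,\tilde Q(v)\rangle|\le\tfrac94\alpha\sqrt{\tilde\varepsilon}=\tfrac34\varepsilon\|s-s'\|\le\varepsilon r.$$
The same bound holds at $x'$. By (11) and the second expression in (9), $|\langle\Delta E,w\rangle|\ge(\lambda_h-6\varepsilon)r$.

**Case 3: neither of the above.** Then (8) holds for $S_1$. The vectors $w_i$ are orthogonal to $V_h$. By Lemma 2, $|\langle\Delta E,w_i\rangle|=|\Delta\hat b_i|\ge r$ for some $i$.

In every case the bound is at least $\lambda_{h+1}r$, which proves (d). ∎

To prove Theorem 2, apply Lemma 3 with $h=L$ and $\mathcal O=\varnothing$. By (a), (b) and (d), the answers satisfy (2) with $\sigma$ in place of $L^a$. Both $\sigma$ and $m:=(L+1)m_0$ are polynomially bounded in $L$. Since $L\ge2$, both are at most $L^a$ for an absolute constant $a$. ∎

### 4) Proof of Theorem 1

It remains to realize the answers by a bi-Lipschitz map of the whole space. We use the familiar device of composing two Lipschitz shears (compare [20]). A random splitting of the space avoids adding dimensions.

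**Lemma 4.** Let $p\ge2$ and $\sigma\ge1$, and let $S\subset\mathbb R^p$ be nonempty with $|S|^2<e^{p/33}$. Suppose that $g:S\to\mathbb R^p$ satisfies
$$\tfrac13\|\Delta x\|\le\|\Delta g\|\le2\sigma\|\Delta x\|$$
on $S$. Then there is a $C^\infty$ bijection $G$ of $\mathbb R^p$ such that $G$ and $G^{-1}$ are $475\sigma$-Lipschitz, and $G(x)=g(s)+x-s$ in a neighborhood of each $s\in S$.

*Proof.* Let $U$ be a random subspace of dimension $\lfloor p/2\rfloor$. Both $U$ and $U^\perp$ have dimension at least $p/3$. By (E4) and a union bound, we can fix $U$ so that all pairs in $S$ satisfy
$$\|\mathrm{proj}_U\Delta x\|\ge\tfrac13\|\Delta x\|,\qquad\|\mathrm{proj}_{U^\perp}\Delta g\|\ge\tfrac13\|\Delta g\|.$$
The assignments
$$\phi_1(\mathrm{proj}_Us):=\mathrm{proj}_{U^\perp}(g(s)-s),\qquad\phi_2(\mathrm{proj}_{U^\perp}g(s)):=\mathrm{proj}_U(g(s)-s)$$
are therefore well defined. Their Lipschitz constants are at most $3(2\sigma+1)\le9\sigma$ and $3(1+3)=12$.

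Extend each map as a constant on a small ball around each point of its domain. For small enough radii, this at most doubles the Lipschitz constants. Then apply (E1), and mollify at a smaller radius. We obtain smooth maps $\phi_1:U\to U^\perp$ and $\phi_2:U^\perp\to U$, with Lipschitz constants at most $18\sigma$ and $24$. They keep the assigned values and are constant near the assigned points.

On $U\oplus U^\perp$, let $G$ be the shear $(v,w)\mapsto(v,w+\phi_1(v))$ followed by the shear $(v,w)\mapsto(v+\phi_2(w),w)$. Each shear is inverted by changing the sign of $\phi_i$. So $G$ and $G^{-1}$ have Lipschitz constant at most $25(1+18\sigma)\le475\sigma$. By construction $G(s)=g(s)$, and $G$ is a translation near $s$. ∎

We now prove Theorem 1. Take $a$ from Theorem 2, and set
$$c:=\frac1{3a},\qquad L:=\lfloor\bar\kappa^{\,c}\rfloor,\qquad\sigma:=L^a\le\bar\kappa^{1/3},\qquad T:=2^L.$$
If $\kappa_0$ is large enough, then $L\ge2$, $p\ge L^a+200L$ and $1900\sigma\le\sqrt\kappa$. Regard the target space $\mathbb R^m$ of Theorem 2 as a subspace of $\mathbb R^p$. Fix a unit vector $\mathbf e$ orthogonal to it.

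*The answers.* Let the $j$-th query be $(i,z^j)$, and write $x^j:=z^j_{\mathrm a}$. Submit $x^j$ to the rule of Theorem 2, obtaining $y^j$. Answer the query as in the game (1) with
$$G(x)=y^j+\mathbf e+x-x^j\quad\text{for $x$ near }x^j. \tag{12}$$
This specifies the answer completely. If agent $i$ is in the first group, $f_i$ does not involve $G$. If it is in the second group, $x_{\mathrm a}$ is part of $x_{-i}$, so only the germ of $G$ at $x^j$ matters.

*The game.* After $T$ queries, choose a unit vector $u$ with $|\langle u,x^j\rangle|\le\frac12\|x^j\|$ for all $j$. It exists by (E2), because $2Te^{-p/8}<1$. For $0\le j\le T$, expanding the square gives
$$\max\big\{\tfrac34,\ \tfrac12(1+\|x^j\|^2)\big\}\le\|x^j-u\|^2\le\tfrac32(1+\|x^j\|^2). \tag{13}$$
On $S:=\{x^0,\dots,x^T,u\}$, define $g(x^j):=y^j+\mathbf e$ and $g(u):=0$. By (2), repeated points receive the same value, and
$$\tfrac14(1+\|x^j\|^2)\le\|g(x^j)-g(u)\|^2=1+\|y^j\|^2\le\sigma^2(1+\|x^j\|^2).$$
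Together with (2) and (13), this shows that $g$ satisfies the inequalities in Lemma 4. Also $|S|^2\le4^{L+1}<e^{p/33}$.

Let $G$ be the map given by Lemma 4, and consider the game (1). Its costs are $C^\infty$. By Example 1, it satisfies C11 with $\ell=R=1900\sigma$, and hence with $\ell=R=\sqrt\kappa$. Its NE is $x^\star=(u,u)$, and $F(0)=(0,\mathbf e)$.

*The error.* The map $G$ satisfies (12) for every $j$. Since the algorithm is deterministic, induction on $j$ shows that it makes exactly the same $T$ queries on this game. By (13),
$$\|z^j-x^\star\|\ge\|x^j-u\|\ge\tfrac{\sqrt3}2>\tfrac12\|x^\star\|.$$
Finally, the two blocks of $F(z^j)$ in (1) add up to $G(x^j)=y^j+\mathbf e$. Therefore
$$\|F(z^j)\|\ge\tfrac1{\sqrt2}\|y^j+\mathbf e\|\ge\tfrac1{\sqrt2}>\tfrac12\|F(0)\|.\qquad∎$$
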